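# A Least Squares Proof of Local Convergence Results for EM in Mixtures of Experts Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan and Xu (1993) interpreted an EM algorithm for mixtures of Gaussian experts as a variable metric method and bounded its linear rate of convergence. We give a simpler proof. For linear networks, an entire iteration is one weighted regression with a fixed design matrix. The metric is therefore a Gram matrix, and the hypothesis that the Hessian is negative definite already makes the metric positive definite. No large-sample argument is needed, and the hierarchical case changes one row of a table. A classical Taylor argument then gives the rate $1-m(2-M)$, which improves on the original. As in the original, the covariances are diagonal and the preconditioned Hessian has eigenvalues in $[-M,-m]\subset(-2,0)$ on a region containing a local maximum. The region must also contain the segments joining each iterate to the next and to the maximum. The original proof uses this condition tacitly, and we show that the theorem is false without it.

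## 1 Introduction

A regression problem can often be made easier by dividing it among simple models. The mixture of experts (ME) architecture of Jacobs, Jordan, Nowlan and Hinton (1991) learns the division and the models together, and the hierarchical (HME) architecture repeats the division along a tree. Jordan and Jacobs (1994) trained both with the EM algorithm (Dempster, Laird & Rubin, 1977).

Jordan and Xu (1993), cited below as JX, analyzed the variant that takes one reweighted least squares step for each gate. Their main result is a linear rate of convergence (their Theorem 2, and Theorem 4 for trees). It rests on the fact that the step equals a positive definite matrix $P$ times the gradient of the log likelihood. They obtain this fact by differentiating both the log likelihood and the EM function $Q$, and comparing the results for gates, means and covariances. They then prove positivity separately for the three blocks, with probability one for large samples.

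Later work found such matrices for other models (Xu & Jordan, 1996; Salakhutdinov, Roweis & Ghahramani, 2003) and bounded the asymptotic rate by the overlap of the experts (Yang & Ma, 2011). Mirror descent gives rates under different hypotheses (Kunstner, Kumar & Schmidt, 2021; Fruytier, Mokhtari & Sanghavi, 2024). The shortest route to the JX theorem that we know from the literature keeps their analysis of $P$ and finishes with the standard argument of Polyak (1963), as presented by Karimi, Nutini and Schmidt (2016).

We keep that finish, which takes three inequalities, and replace the analysis of $P$, which is most of the work. For linear networks with diagonal covariances, the likelihood depends on the parameters through one fixed matrix $A$. Three scalar derivatives show that
$$P^{-1}=A^TWA$$
with $W$ diagonal and positive. The Hessian factors through the same $A$. If it is nonsingular at even one point, then $A$ is injective and $P$ is positive definite everywhere. This removes the function $Q$, the matrix differentiation, the three positivity proofs and all probabilistic assumptions.

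Writing a likelihood iteration as a weighted regression is an old device (Green, 1984), also used for variances (Aitkin, 1987). Jordan and Jacobs (1994) fit the individual networks this way. The link between EM and complete-data information is also known (Lange, 1995), and Chen, Bayrooti and Morad (2026) use Gaussian weights like ours as preconditioners. Our contribution is to treat the whole JX iteration as one regression and to read its rank off the Hessian.

Section 2 gives the complete proof for the ME architecture, and Section 3 treats the HME architecture. Section 4 examines a hypothesis that JX leave unstated, and Section 5 concludes. The Appendix covers full covariances and nonlinear networks.

## 2 Analysis of the EM algorithm for the mixture of experts architecture

### 2.1 The likelihood

The data are arbitrary pairs $(x^{(t)},y^{(t)})$, $t=1,\dots,N$. Here $y^{(t)}\in\mathbb R^q$, and $x^{(t)}\in\mathbb R^{n+1}$ includes a constant coordinate. We suppress the index $t$ inside sums.

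There are $K\ge2$ experts. Expert $j$ has a gating score $s_j=b_j^T\theta_g$, where $b_j$ is a given function of $x$. For output coordinate $i$ it has mean $f_{ji}=x^T\theta_{ji}$, variance $v_{ji}$ and residual $e_{ji}=y_i-f_{ji}$. The log likelihood is
$$l(\Theta)=\sum_t\ln\sum_j g_j\phi_j,\qquad g_j=\frac{\exp s_j}{\sum_{j'}\exp s_{j'}},\qquad \phi_j=\prod_i\frac{\exp\big(-e_{ji}^2/(2v_{ji})\big)}{\sqrt{2\pi v_{ji}}}.\tag{1}$$
The vector $\Theta$ collects $\theta_g$, the $\theta_{ji}$ and the $v_{ji}$. It ranges over the open set $\Omega$ on which all variances are positive. We write $H$ for the Hessian of $l$.

### 2.2 The EM algorithm

The following are Eqs. (16), (28), (22) and (20) of JX for diagonal covariances. The learning rate $\gamma$ is positive. All right-hand sides are evaluated at the current point, as in their proof.

**Algorithm 1**

1. (E step) Set $h_j=g_j\phi_j/\sum_{j'}g_{j'}\phi_{j'}$ at each data point.
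2. (M step) Set

$$\theta_g^+=\theta_g+\gamma\Big(\sum_{t,j}g_j(1-g_j)b_jb_j^T\Big)^{-1}\sum_{t,j}(h_j-g_j)b_j,\tag{2}$$

$$\theta_{ji}^+=\Big(\sum_th_jxx^T\Big)^{-1}\sum_th_jxy_i,\qquad v_{ji}^+=\frac{\sum_th_je_{ji}^2}{\sum_th_j}.\tag{3}$$

### 2.3 Convergence results

Stack the numbers $s_j,f_{ji},v_{ji}$ for all $N$ data points into a vector $\eta$, with one copy of each variance for each point. Then $\eta=A\Theta$ for a matrix $A$ that depends only on the inputs. Reading Eq. (1) as a function $F$ of the entries of $\eta$, we have $l(\Theta)=F(A\Theta)$.

**Theorem 1** *For the model of Eq. (1), suppose that $H$ is nonsingular at some point of $\Omega$. Then the step of Algorithm 1 is defined at every $\Theta\in\Omega$, and*
$$\Theta^+-\Theta=P(\Theta)\nabla l(\Theta),\qquad P=(A^TWA)^{-1},\tag{4}$$
*where $W$ is the diagonal matrix of the weights tabulated below. The matrix $P$ is positive definite.*

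| entry of $\eta$ | derivative of $F$ | weight |
|---|---|---|
| $s_j$ | $h_j-g_j$ | $g_j(1-g_j)/\gamma$ |
| $f_{ji}$ | $h_je_{ji}/v_{ji}$ | $h_j/v_{ji}$ |
| $v_{ji}$ | $h_j(e_{ji}^2-v_{ji})/(2v_{ji}^2)$ | $h_j/(2v_{ji}^2)$ |

**Proof.** Since $H=A^T(\nabla^2F)A$ is nonsingular somewhere, $A$ is injective. All weights are positive, so $A^TWA$ is positive definite throughout $\Omega$.

Differentiating Eq. (1) gives $dF=\sum_{t,j}h_j\,d\ln(g_j\phi_j)$, a case of Fisher's identity. Together with $\partial\ln g_{j'}/\partial s_j=\mathbf 1[j'=j]-g_j$ and $\sum_jh_j=1$, this yields the middle column of the table.

Now consider the normal equations $A^TWA\,\delta\Theta=A^T\nabla F=\nabla l$. Each entry of $\eta$ involves only one block of parameters, so the equations split. After the common factors $1/v_{ji}$ and $1/(2v_{ji}^2)$ are cancelled, they read
$$\begin{aligned}
\gamma^{-1}\sum_{t,j}g_j(1-g_j)b_jb_j^T\,\delta\theta_g&=\sum_{t,j}(h_j-g_j)b_j,\\
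\sum_th_jxx^T\,\delta\theta_{ji}&=\sum_th_jx(y_i-x^T\theta_{ji}),\\
\sum_th_j\,\delta v_{ji}&=\sum_th_j(e_{ji}^2-v_{ji}).
\end{aligned}$$
These are Eqs. (2) and (3) with $\delta\Theta=\Theta^+-\Theta$. □

The blocks of $P$ are those of JX: the inverse of the first coefficient matrix above, $v_{ji}(\sum_th_jxx^T)^{-1}$, and $2v_{ji}^2/\sum_th_j$. By Eq. (4), the step has positive inner product with any nonzero gradient, which is their Corollary 1 for this model.

We turn to the rate. Let $\Theta^{(k)}$ be the iterates of Algorithm 1 and put $P_k=P(\Theta^{(k)})$.

**Theorem 2** *For the model of Eq. (1), let $D\subset\Omega$ and $0<m\le M<2$. Suppose that*

*(i) $H$ is negative definite on $D$;*

*(ii) $\Theta^*\in D$ is a local maximum of $l$;*

*(iii) the eigenvalues of $P_kH(\Theta)$ lie in $[-M,-m]$ for all $k$ and all $\Theta\in D$;*

*(iv) for all $k$, the segments from $\Theta^{(k)}$ to $\Theta^{(k+1)}$ and to $\Theta^*$ lie in $D$.*

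*Put $\Delta_k=l(\Theta^*)-l(\Theta^{(k)})$ and $\rho=1-m(2-M)$. Then $0\le\rho<1$,*
$$\Delta_k\le\rho^k\Delta_0,\qquad \big\|P_k^{-1/2}(\Theta^{(k)}-\Theta^*)\big\|\le\rho^{k/2}\sqrt{2\Delta_0/m},\tag{5}$$
*and $\Theta^{(k)}\to\Theta^*$.*

**Proof.** The range of $\rho$ follows from $0<m(2-M)\le M(2-M)\le1$. Theorem 1 applies by (i). Fix $k$, and use the inner product $\langle u,u'\rangle=u^TP_k^{-1}u'$ with norm $|\cdot|$. The matrix $P_kH$ is self-adjoint for this inner product, so (iii) says that $m|u|^2\le-u^THu\le M|u|^2$ on $D$. Along any segment in $D$, Taylor's formula therefore reads
$$l(\Theta+u)-l(\Theta)=\nabla l(\Theta)^Tu-\tfrac c2|u|^2\quad\text{for some }c\in[m,M].\tag{6}$$

Let $d=\Theta^{(k+1)}-\Theta^{(k)}$ and $u=\Theta^*-\Theta^{(k)}$. The linear term in Eq. (6) is $\langle d,\cdot\rangle$ at $\Theta^{(k)}$, by Eq. (4), and it vanishes at $\Theta^*$. Expand from $\Theta^{(k)}$ to $\Theta^{(k+1)}$, from $\Theta^{(k)}$ to $\Theta^*$, and from $\Theta^*$ to $\Theta^{(k)}$:
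$$\begin{aligned}
\Delta_k-\Delta_{k+1}&\ge(1-\tfrac M2)|d|^2,\\
2m\Delta_k&\le2m\langle d,u\rangle-m^2|u|^2\le|d|^2,\\
\Delta_k&\ge\tfrac m2|u|^2.
\end{aligned}$$
The middle line uses $|d-mu|^2\ge0$. The first two lines give $\Delta_{k+1}\le\rho\Delta_k$, and the third completes Eq. (5).

Finally, $-u^TH(\Theta^*)u\le M|u|^2\le2M\rho^k\Delta_0/m$. The positive definite matrix $-H(\Theta^*)$ does not depend on $k$, so $\Theta^{(k)}\to\Theta^*$. □

JX state Eq. (5) with $r=1-(1-M/2)m^2/M$ in place of $\rho$. Their assertion that $r<1$ is equivalent to $M<2$. Since
$$1-r=\frac m{2M}(1-\rho),$$
we have $0\le\rho<r<1$, and their bounds follow from ours. Their proof arrives at a different constant, $1-\frac mM(1-\rho)$, which is also at least $\rho$.

Conditions (iii) and (iv) spell out how JX use their domain. Their Eqs. (42) and (45) apply the eigenvalue bounds to the current $P$ and to $H$ at intermediate points of exactly these two segments, with the same $m$ and $M$ at each step. Their smoothness condition is automatic for linear networks. Their assumptions that $N$ is large and that the data come from the model are not needed.

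## 3 Analysis of the EM algorithm for the hierarchical architecture

### 3.1 The EM algorithm

Place the experts at the leaves of a finite tree in which each nonterminal node $p$ has at least two children. A child $a$ of $p$ has score $s_a=b_a^T\theta_p$, and $g_a$ is the softmax of this score among the children of $p$. For a leaf $j$, let $\pi_j$ be the product of the $g_a$ along the path from the root to $j$. Then
$$l(\Theta)=\sum_t\ln\sum_j\pi_j\phi_j.\tag{7}$$

**Algorithm 2**

1. (E step) Set $h_j=\pi_j\phi_j/\sum_{j'}\pi_{j'}\phi_{j'}$ at each leaf. For any node $a$, let $h_a$ be the sum of $h_j$ over the set $L_a$ of leaves of the subtree rooted at $a$.
2. (M step) Update the experts by Eq. (3). With $\gamma_p>0$ and $a$ ranging over the children of $p$, set

$$\theta_p^+=\theta_p+\gamma_p\Big(\sum_{t,a}h_pg_a(1-g_a)b_ab_a^T\Big)^{-1}\sum_{t,a}(h_a-h_pg_a)b_a.\tag{8}$$

This is Algorithm 3 of JX. Their products of conditional posteriors along a path telescope to our $h_a$.

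### 3.2 Convergence results

**Theorem 3** *Theorems 1 and 2 hold, under their respective hypotheses, for the model of Eq. (7) and Algorithm 2. The first row of the table becomes*

| entry of $\eta$ | derivative of $F$ | weight |
|---|---|---|
| $s_a$, for $a$ a child of $p$ | $h_a-h_pg_a$ | $h_pg_a(1-g_a)/\gamma_p$ |

**Proof.** We have $dF=\sum_{t,j}h_j\,d\ln(\pi_j\phi_j)$ and
$$\partial\ln\pi_j/\partial s_a=\mathbf 1[j\in L_a]-g_a\mathbf 1[j\in L_p].$$
This gives the stated derivative and leaves the other two rows unchanged. The new weight is positive, and the normal equations for $\theta_p$ are Eq. (8). The rest of both proofs applies word for word. □

This completes the proof of the rate theorems for both architectures.

## 4 The condition on the domain

### 4.1 A sufficient condition

Condition (iv) follows from the customary assumption of a closed level set (cf. Boyd & Vandenberghe, 2004, Section 9.1).

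**Corollary 1** *For either architecture, let $D\subset\Omega$ be open and convex, contain $\Theta^{(0)}$, and satisfy (i) and (ii). Suppose that the eigenvalues of $P(\Theta')H(\Theta)$ lie in $[-M,-m]\subset(-2,0)$ for all $\Theta,\Theta'\in D$. If $C=\{\Theta\in D:l(\Theta)\ge l(\Theta^{(0)})\}$ is closed in the ambient Euclidean space, then (iii) and (iv) hold.*

**Proof.** Suppose that $\Theta^{(k)}\in C$, and let $T=\{\tau\in[0,1]:\Theta^{(k)}+\tau d\in D\}$. This set contains $0$ and is open in $[0,1]$. For $\tau\in T$, Eq. (6) gives
$$l(\Theta^{(k)}+\tau d)-l(\Theta^{(k)})\ge\tau(1-\tau M/2)|d|^2\ge0.$$
Hence $T=\{\tau\in[0,1]:\Theta^{(k)}+\tau d\in C\}$, which is closed. So $T=[0,1]$ and $\Theta^{(k+1)}\in C$. By induction all iterates lie in the convex set $D$. □

### 4.2 A counterexample

The statement in JX asks only that the initial point lie in $D$. The following example shows that this is not enough. The proofs above do not depend on it.

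**Proposition 1** *There is an ME model with two experts such that, for $\gamma=3/2$ and data drawn from the model, the following holds with probability one for all large $N$. Conditions (i)–(iii) are satisfied on an open convex set $D$ containing $\Theta^{(0)}$, with $m=0.9$ and $M=1.6$, but the iterates do not converge.*

**Proof.** Let $x=(\xi,1)$, where independently for each point $\xi=1/\varepsilon$ with probability $\varepsilon^3/2$ and $\xi=\varepsilon$ otherwise. Take $s_1=\theta\xi$ and $s_2=0$, with true value $\theta=1$. The true experts have constant means $\pm\beta$ and variance $1$. Write $\Theta=(\theta,\omega)$, where $\omega$ is the deviation of the expert parameters from their true values.

*An idealized problem.* First suppose that the generating expert is observed, so that $h_j$ is its indicator, and replace sample averages by expectations. The likelihood and the algorithm then separate in $\theta$ and $\omega$, and neither depends on $\beta$.

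Eq. (3) returns the true means, and variances $1+O(\|\omega\|^2)$. Thus $\omega^+=O(\|\omega\|^2)$. At $\omega=0$ the expert Hessian is block diagonal with blocks $-E[h_jxx^T]$ and $-E[h_j]/2$, so the expert block of $PH$ is $-I$.

Let $G(\theta)$ be the gating part of the likelihood and $\sigma$ the logistic function. Then $G'(\theta)=E[\xi(\sigma(\xi)-\sigma(\theta\xi))]$, and the gating block of $P$ is $-\gamma/G''(\theta)$. As $\varepsilon\to0$, uniformly on compact sets avoiding $0$,
$$4\varepsilon^{-2}G'(\theta)\to1-\theta+2\cdot\mathbf 1[\theta<0],\qquad 4\varepsilon^{-2}G''(\theta)\to-1.$$
The gating update therefore tends to $\theta\mapsto(3-\theta)/2+3\cdot\mathbf 1[\theta<0]$. This map sends each of $U_+=[9/2,11/2]$ and $U_-=[-3/2,-1/2]$ into the interior of the other.

Fix $\varepsilon$ small. Then fix a small closed ball $B$ about $\omega=0$, on which the variances lie in $[1/2,2]$. Put $D=(1/2,6)\times\operatorname{int}B$ and $S=\overline D\cup(U_-\times B)$. The idealized problem has three properties:

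- (a) The step sends each of $U_\pm\times B$ into the interior of the other.
- (b) $H$ is negative definite on $\overline D$, and the eigenvalues of $P(\Theta')H(\Theta)$ lie in $(-1.6,-0.9)$ for $\Theta'\in S$ and $\Theta\in\overline D$.
- (c) The likelihood is larger at the stationary point $(1,0)$ than anywhere on $\partial D$.

*The actual problem.* By compactness, (a)–(c) survive small uniform perturbations on $S$ of the four averages $l/N$, $\nabla l/N$, $H/N$ and $A^TWA/N$.

For one data point, let $\zeta$ be the Gaussian noise, and let $\lambda$ be the ratio of $g_j\phi_j$ for the wrong expert to that for the generating one. Each of the four summands differs from its labelled version by at most $\min(1,\lambda)$ times a polynomial in $\beta$ and $|\zeta|$, uniformly on $S$. If $|\zeta|\le\beta/2$, then $\ln\lambda\le-\frac5{16}\beta^2+O(\beta)$. The event $|\zeta|>\beta/2$ is a Gaussian tail. Hence the four expectations tend uniformly to their idealized values as $\beta\to\infty$.

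Fix $\beta$ large. The summands are continuous on $S$ and dominated by a polynomial in $|\zeta|$. By the uniform strong law of large numbers, (a)–(c) hold with probability one for all large $N$.

Start at $(5,0)\in D$. By (a), the iterates alternate between $U_+\times B$ and $U_-\times B$. Property (b) then gives (i) and (iii), and (c) gives (ii). □

The same construction explains the restriction $M<2$. Take $\gamma=3$ and start at $(1.1,0)$. In the limit the first step goes to $(0.8,0)\in D$ and multiplies the likelihood gap by $4$. The expert block forces $m\le1$ in the limit, so $r<1+m^2/2\le3/2$ for every $M$. The bound $\Delta_1\le r\Delta_0$ therefore fails.

## 5 Concluding remarks

For linear networks, the EM metric and the Hessian factor through the same design matrix. This is why the hypothesis on the Hessian supplies all the nondegeneracy that the rate theorem needs, at any depth of tree.

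The remaining estimate is classical. It tolerates a changing metric because likelihood values do not depend on the metric, a point stressed by Uschmajew and Vandereycken (2021). We do not claim that $\rho$ is optimal. Sharper constants are known when the curvature bounds hold on the whole space (Taylor, Hendrickx & Glineur, 2018).

## References

Aitkin, M. (1987). Modelling variance heterogeneity in normal regression using GLIM. *Applied Statistics, 36*, 332–339.

Boyd, S., & Vandenberghe, L. (2004). *Convex Optimization.* Cambridge University Press.

Chen, Y., Bayrooti, J., & Morad, S. (2026). Learning mixture density via natural gradient expectation maximization. arXiv:2602.10602.

Dempster, A.P., Laird, N.M., & Rubin, D.B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Royal Statistical Society, B39*, 1–38.

Fruytier, Q., Mokhtari, A., & Sanghavi, S. (2024). Learning mixtures of experts with EM: A mirror descent perspective. arXiv:2411.06056.

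Green, P.J. (1984). Iteratively reweighted least squares for maximum likelihood estimation, and some robust and resistant alternatives. *J. Royal Statistical Society, B46*, 149–192.

Jacobs, R.A., Jordan, M.I., Nowlan, S.J., & Hinton, G.E. (1991). Adaptive mixtures of local experts. *Neural Computation, 3*, 79–87.

Jordan, M.I., & Jacobs, R.A. (1994). Hierarchical mixtures of experts and the EM algorithm. *Neural Computation, 6*, 181–214.

Jordan, M.I., & Xu, L. (1993). Convergence results for the EM approach to mixtures of experts architectures. MIT A.I. Memo 1458.

Karimi, H., Nutini, J., & Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636.

Kunstner, F., Kumar, R., & Schmidt, M. (2021). Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS.*

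Lange, K. (1995). A gradient algorithm locally equivalent to the EM algorithm. *J. Royal Statistical Society, B57*, 425–437.

Polyak, B.T. (1963). Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics, 3*, 864–878.

Salakhutdinov, R., Roweis, S., & Ghahramani, Z. (2003). Optimization with EM and expectation-conjugate-gradient. *ICML.*

Taylor, A.B., Hendrickx, J.M., & Glineur, F. (2018). Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. *J. Optimization Theory and Applications, 178*, 455–476.

Uschmajew, A., & Vandereycken, B. (2021). A note on the optimal convergence rate of descent methods with fixed step sizes for smooth strongly convex functions. arXiv:2106.08020.

Xu, L., & Jordan, M.I. (1996). On convergence properties of the EM algorithm for Gaussian mixtures. *Neural Computation, 8*, 129–151.

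Yang, Y., & Ma, J. (2011). Asymptotic convergence properties of the EM algorithm for mixture of experts. *Neural Computation, 23*.

## Appendix

The rate theorems of JX assume diagonal covariances. Their variable metric theorems (Theorems 1 and 3) allow full covariances and make no assumption on the Hessian. The same regression covers this case. Write $f_j=B_jx$ and $e_j=y-f_j$, and update the covariances by $\Sigma_j^+=\sum_th_je_je_j^T/\sum_th_j$. As in JX, the entries of $\Sigma_j$ are treated as free variables when differentiating.

**Theorem 1A** *For either architecture with full covariances, suppose that the vectors $b$ of each gate span its parameter space, and that the vectors $(x^{(t)},y^{(t)})$ span $\mathbb R^{n+1+q}$. From any start with positive definite covariances, all iterates are defined and satisfy $\Theta^+-\Theta=P\nabla l$ with $P$ positive definite. The covariance blocks of $P$ are $2\,\Sigma_j\otimes\Sigma_j/\sum_th_j$.*

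*The second spanning condition holds with probability one if the $x^{(t)}$ span $\mathbb R^{n+1}$, $N\ge n+1+q$, and the outputs are drawn from the model.*

**Proof.** Replace the last two rows of the table by blocks:

| entries of $\eta$ | derivative of $F$ | weight |
|---|---|---|
| $f_j$ | $h_j\Sigma_j^{-1}e_j$ | $h_j\Sigma_j^{-1}$ |
| $\operatorname{vec}\Sigma_j$ | $\frac12h_j(\Sigma_j^{-1}\otimes\Sigma_j^{-1})\operatorname{vec}(e_je_j^T-\Sigma_j)$ | $\frac12h_j\,\Sigma_j^{-1}\otimes\Sigma_j^{-1}$ |

The weights are positive definite, and $A$ is injective by the spanning conditions. Hence $A^TWA$ is positive definite. The factors involving $\Sigma_j^{-1}$ cancel from the normal equations, leaving
$$\sum_th_j\,\delta B_j\,xx^T=\sum_th_je_jx^T,\qquad \sum_th_j\,\delta\Sigma_j=\sum_th_j(e_je_j^T-\Sigma_j).$$
These are the mean and covariance updates.

If $u^T\Sigma_j^+u=0$, then $(-B_j^Tu,u)$ is orthogonal to every $(x^{(t)},y^{(t)})$, so $u=0$. Thus the covariances remain positive definite.

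Under the last hypotheses, some maximal minor of the data matrix is a nonzero polynomial in the outputs. The outputs have a joint density, so this minor vanishes with probability zero. □

The spanning conditions on the $b$ and the $x^{(t)}$ lose no generality, since without them the inverses in the algorithm do not exist.

JX also consider networks that are nonlinear in their parameters. For these, let $A$ be the Jacobian of $\eta$ at the current point, and divide the weights of each expert's means by its learning rate. The normal equations are then their Newton updates (their Eqs. (28) and (84)). Whenever these updates are defined, the Gram matrix $A^TWA$ is invertible and hence positive definite. A block updated by plain gradient ascent contributes a positive multiple of the identity to $P$ instead. The proof of Theorem 2 needs only that $l$ is twice continuously differentiable and that $\Theta^+-\Theta=P\nabla l$ with $P$ positive definite. Its conclusions therefore hold, under (i)–(iv), for twice continuously differentiable networks whenever the iterates are defined.
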